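# The Joint Spectral Radius of Product Families without an Invariant Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product family consists of the matrices $\sum_j b_jf_j^T$, where the vectors $f_j$ are chosen independently from given uncertainty sets. For nonnegative data its joint spectral radius is efficiently computable. We remove all sign assumptions and show that the difficulty of approximation is governed by one affine invariant of the uncertainty sets: the Gaussian cotype 2 constant $c$ of their width functions. A quadratic Lyapunov function always gives the joint spectral radius within a factor $O(c\sqrt{\log c})$, independently of the dimension and of the number of sets. For finite rational sets this accuracy is achieved in polynomial time. Conversely, for every finite rational set with constant $c$, any factor below $c$ is NP-hard to achieve on families built from affine images of that set. Hence, unless P = NP, a class of finite uncertainty sets admits a constant-factor algorithm exactly when its cotype constants are bounded. Applications to interval matrices and difference equations are given.

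**Keywords:** joint spectral radius, product family, quadratic Lyapunov function, cotype, hardness of approximation, interval matrix

**AMS subject classification:** 15A60, 90C22, 46B07, 68Q17.

## 1 Introduction

Let $b_1,\dots,b_N\in\mathbb R^n$, and let $\mathcal F_1,\dots,\mathcal F_N\subset\mathbb R^n$ be nonempty compact *uncertainty sets*. We consider the *product family*

$$
\mathcal M=\Big\{\sum_{j=1}^N b_jf_j^T:\ f_j\in\mathcal F_j\Big\} \tag{1.1}
$$

and its *joint spectral radius* (JSR)

$$
\sigma(\mathcal M)=\lim_{k\to\infty}\ \max_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.
$$

Nesterov and Protasov [17], extending [3], treated the case when all $b_j$ lie in a proper cone and all $\mathcal F_j$ lie in the dual cone. They proved that $\sigma(\mathcal M)$ then equals $\rho^*(\mathcal M)=\max_{M\in\mathcal M}\rho(M)$, and gave efficient methods for finding it. Later work on this class [8, 19] also relies on positivity. However, many natural product families have no invariant cone. Examples are interval matrices, systems with independent rank-one parameters, and asynchronous iterations [7].

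For such families one has to use general methods. The best quadratic norm gives the JSR within a factor $\sqrt n$, which is sharp for general families [4]. Polynomials of higher degree reach a constant factor only when the degree grows with the size of the problem [18]. Moreover, these methods impose one constraint per matrix, and (1.1) contains exponentially many matrices. The matrix cube theorem [1] removes the last obstacle for rank-one parameters, but it compares a tractable bound with the best quadratic norm, not with the JSR.

We determine, up to a logarithmic factor, how well the JSR of a general product family can be approximated. The *width function* of a compact set $\mathcal F$ is the seminorm

$$
h_{\mathcal F}(x)=\max_{f,f'\in\mathcal F}\langle f-f',x\rangle .
$$

The *Gaussian cotype 2 constant* $c(q)$ of a seminorm $q$ is the least $c$ such that

$$
\Big(\sum_t q(z_t)^2\Big)^{1/2}\le c\ \mathbb E\,q\Big(\sum_t g_tz_t\Big) \tag{1.2}
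$$

for all finite systems of vectors $z_t$, where the $g_t$ are independent standard Gaussians. We write $c(\mathcal F)=c(h_{\mathcal F})$. To *approximate $\sigma$ within a factor $\gamma$* means to find $v$ with $\sigma\le v\le\gamma\sigma$.

**Main Theorem.** *Let $\mathcal K$ be a finite set of at least two rational vectors, and let $c=c(\mathcal K)$. Consider product families with rational data whose uncertainty sets are affine images of $\mathcal K$; the numbers $n$ and $N$ are part of the input.*

1. *For every $\epsilon>0$, the JSR can be approximated in polynomial time within the factor $(1+\epsilon)\big(1+8c\sqrt{\ln 3c}\big)$.*
2. *For every $\gamma<c$, approximating the JSR within the factor $\gamma$ is NP-hard.*

The algorithm is the same for all $\mathcal K$. It is based on a semidefinite relaxation, introduced in Section 2 and analyzed in Section 3 for arbitrary compact uncertainty sets. For two-point sets, boxes and ellipsoids the relaxation loses a factor less than $2.79$. Section 4 shows that no quadratic norm can guarantee a factor below $c$. Both parts of the Main Theorem are proved in Section 5. In particular, for $m$ choices per row the best achievable factor lies between the orders $\sqrt{m/\log m}$ and $\sqrt m$. Section 6 contains applications.

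Several ideas are borrowed. One special family is $\{DC\}$, with $C$ fixed and $D$ running over the diagonal sign matrices. Its JSR is the infimum of $\|C\|$ over absolute norms, a quantity studied by Friedland [9]. In this case a dimension-free quadratic bound follows from Krivine's form of Grothendieck's inequality and a change of density [12, 15], and we claim no novelty for it. The norm $\alpha$ of Section 3 is a Euclidean structure in the sense of Kalton, Lorist and Weis [13], who related such structures to Hilbert space representations of operator families. Lemma 4 is a version of a theorem of Maurey [16]. Our reduction adapts the smooth games of Khot [14] and the subspace technique of [6, 11]. A link between type 2 and the approximability of quadratic maximization appears in [2]. To our knowledge, the bounds for general product families and the matching lower bounds for every shape of uncertainty set are new.

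We fix some notation. The Euclidean norm is $|\cdot|$, and $|x|_P^2=\langle Px,x\rangle$. The letter $g$ denotes a standard Gaussian vector of suitable dimension. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^n$ and its operator norm, and $\|\cdot\|_*$ is the dual norm. We use the formula of Rota and Strang [22]:

$$
\sigma(\mathcal M)=\inf_{\|\cdot\|}\ \max_{M\in\mathcal M}\|M\|. \tag{1.3}
$$

It shows that the JSR does not change when $\mathcal M$ is replaced by its convex hull.

An *$L_1$-seminorm* is a function $q(x)=\int|\langle u,x\rangle|\,d\mu(u)$, where $\mu$ is a measure with finite first moment. A *zonoid* is a translate of a convex body, possibly of lower dimension, whose support function is an $L_1$-seminorm. Segments, boxes and ellipsoids are zonoids; for ellipsoids, note that $|Cx|=\sqrt{\pi/2}\ \mathbb E|\langle C^Tg,x\rangle|$.

Call a matrix $H$ *normalized* if all its rows have length at most one. Grothendieck's inequality (see [15]) says that for every normalized $H$ and every measure $\mu$ as above,

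$$
\int|H^Tu|\,d\mu(u)\le K_G\max_{|s|_\infty\le1}\int|\langle u,s\rangle|\,d\mu(u), \tag{1.4}
$$

where $K_G<1.783$ is the real Grothendieck constant. The usual statement is for finitely supported measures, and the general one follows by approximation.

**Lemma 1.**

1. *For a linear map $T$ and weights $\beta_j\ge0$ we have $c(q\circ T)\le c(q)$ and $c(\sum_j\beta_jq_j)\le\max_jc(q_j)$. In particular, affine maps do not increase $c(\mathcal F)$.*
2. *If $q$ is the $L_1$-seminorm of a measure $\mu$ and $Z$ has columns $z_t$, then $(\sum_tq(z_t)^2)^{1/2}\le\int|Z^Tu|\,d\mu(u)$. Hence $c(q)\le\sqrt{\pi/2}$.*
3. *If $q\ne0$ and its kernel has codimension $d$, then $\sqrt{\pi/2}\le c(q)\le\sqrt{\pi d/2}$.*
4. *$c(\{\pm e_1,\dots,\pm e_d\})\ge\sqrt{d/(2\ln 2d)}$.*

**Proof:** Items 1 and 2 follow from Minkowski's inequality and the identity $|Z^Tu|=\sqrt{\pi/2}\ \mathbb E|\langle u,Zg\rangle|$. In Item 3, a single vector in (1.2) gives the lower bound. For the upper bound, John's theorem provides a Euclidean seminorm $e$ with $e\le q\le\sqrt d\,e$, and Item 2 applies to $e$. For Item 4, take $z_t=e_t$ and use $\mathbb E|g|_\infty\le\sqrt{2\ln 2d}$. □

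## 2 A semidefinite relaxation

Choose points $a_j\in\operatorname{Conv}\mathcal F_j$ and put

$$
A=\sum_jb_ja_j^T\in\operatorname{Conv}\mathcal M,\qquad \mathcal D_j=\mathcal F_j-a_j .
$$

One-point sets contribute only to $A$, so from now on we omit their indices. Let $B$ be the matrix with the remaining columns $b_j$.

Define $\lambda(\mathcal M)$ as the infimum of all $\lambda>0$ for which there are symmetric matrices $P\succ0$, $Q_j$ and numbers $\tau_j>0$ such that

$$
\begin{gathered}
Q_j\succeq\tau_jff^T\quad\text{for all } j \text{ and all } f\in\mathcal D_j,\\
|Ax+Bw|_P^2+\sum_j\big(\langle Q_jx,x\rangle-\tau_jw_j^2\big)<\lambda^2|x|_P^2\quad\text{for all }(x,w)\ne0 .
\end{gathered} \tag{2.1}
$$

This is the usual multiplier relaxation, except that the ellipsoids enclosing the sets $\mathcal D_j$ are also variables. For finite sets and fixed $\lambda$, it is a system of linear matrix inequalities of polynomial size.

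Substituting $w_j=\langle f_j-a_j,x\rangle$, we get $|Mx|_P\le\lambda|x|_P$ for all $M\in\mathcal M$. Therefore

$$
\sigma(\mathcal M)\le\lambda(\mathcal M). \tag{2.2}
$$

If (2.1) has no solution, then the system has an expanding direction, provided that the coordinates of the state are allowed to be vectors.

**Lemma 2.** *Suppose that (2.1) has no solution for some $\lambda>0$. Then there are matrices $X\ne0$ and $W$, and a matrix $U$ of spectral norm at most one, such that*

$$
\lambda X=(AX+BW)\,U . \tag{2.3}
$$

*Moreover, for every $j$ there are finitely many vectors $z_{jt}\in\mathbb R^n$ and $f_{jt}\in\mathcal D_j$ such that the $j$th row $W_j$ of $W$ satisfies*

$$
|W_j|^2\le\sum_t\langle f_{jt},z_{jt}\rangle^2,\qquad \sum_tz_{jt}z_{jt}^T=XX^T. \tag{2.4}
$$

**Proof:** Consider the following linear functions of $(P,Q,\tau)$:

$$
\begin{gathered}
\lambda^2|x|_P^2-|Ax+Bw|_P^2-\sum_j\big(\langle Q_jx,x\rangle-\tau_jw_j^2\big),\\
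\langle Pv,v\rangle,\qquad \tau_j,\qquad \langle Q_jz,z\rangle-\tau_j\langle f,z\rangle^2 .
\end{gathered}
$$

Here $(x,w)$, $v$ and $z$ are unit vectors and $f\in\mathcal D_j$. These functions form a compact set, and there is no point at which all of them are positive. By the separation theorem, a convex combination of finitely many of them vanishes identically.

Absorb the coefficients into the vectors, and collect the vectors $x,w,v$ as columns of matrices $X,W,V$. Put $Y=AX+BW$. Comparing the coefficients of $P$, $Q_j$ and $\tau_j$, we obtain

$$
YY^T=\lambda^2XX^T+VV^T,\qquad \sum_tz_{jt}z_{jt}^T=XX^T,\qquad |W_j|^2+\nu_j=\sum_t\langle f_{jt},z_{jt}\rangle^2,
$$

where $\nu_j\ge0$. If $X=0$, then $z_{jt}$, $W$, $\nu_j$ and $V$ all vanish, which is impossible for a convex combination. Finally, $YY^T\succeq\lambda^2XX^T$ implies that $\lambda X=YU$ for some contraction $U$. □

## 3 Accuracy of the relaxation

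Fix a norm $\|\cdot\|$ on $\mathbb R^n$. We extend it to matrices with $n$ rows, in such a way that both terms of (2.3) can be controlled. For a matrix $S$ with $n$ rows put $[S]=\max_{|s|_\infty\le1}\|Ss\|$, and define

$$
\alpha(X)=\inf\{[S]:\ X=SH,\ H\text{ normalized}\}.
$$

The inner dimension of the factorization is arbitrary.

**Lemma 3.** *The function $\alpha$ has the following properties.*

1. *It is finite, homogeneous and subadditive, and $\alpha(X)>0$ for $X\ne0$.*
2. *$\alpha(AXU)\le\|A\|\,\alpha(X)$ for every contraction $U$.*
3. *$\alpha(BW)\le\max_{\|\phi\|_*\le1}\sum_j|\langle\phi,b_j\rangle|\,|W_j|$.*

**Proof:** For finiteness, take a multiple of the identity for $S$. For subadditivity, place the left factors side by side and stack the right factors. The columns of a normalized matrix lie in the unit cube, so $\alpha(X)$ is at least the norm of any column of $X$.

Item 2 follows from $AXU=(AS)(HU)$, since $HU$ is normalized. For Item 3, let $S$ have the columns $|W_j|b_j$, and let $H$ have the rows $W_j/|W_j|$, omitting zero rows. □

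**Lemma 4.** *Let $p$ be a seminorm on $\mathbb R^L$ with $c(p)\le c$, where $c\ge1$. Then for every normalized $H$,*

$$
\mathbb E\,p(Hg)\le4\sqrt{\ln 3c}\ \max_{|s|_\infty\le1}p(s).
$$

**Proof:** Assume that the maximum is one. Let $\Gamma$ be the supremum of $\mathbb E\,p(Hg)$ over all normalized $H$. Clearly $\Gamma\le L$.

Put $t=2\sqrt{\ln 3c}$ and write $Hg=\xi'+\xi''$, where $\xi'$ is obtained by clipping each coordinate to $[-t,t]$. Then $p(\xi')\le t$, and for each coordinate

$$
\mathbb E(\xi''_l)^2\le\int_0^\infty2u\,e^{-(t+u)^2/2}\,du\le2e^{-t^2/2}\le\frac1{4c^2}.
$$

The mean of the pair $(\xi''\xi''^T,\ p(\xi'')^2)$ is a convex combination of finitely many of its values. Hence there is a matrix $Z$ with columns $z_i$ such that $ZZ^T=\mathbb E\,\xi''\xi''^T$ and $\sum_ip(z_i)^2=\mathbb E\,p(\xi'')^2$. The matrix $2cZ$ is normalized, so by (1.2)

$$
\mathbb E\,p(\xi'')\le\Big(\sum_ip(z_i)^2\Big)^{1/2}\le c\,\mathbb E\,p(Zg)\le\Gamma/2 .
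$$

Thus $\Gamma\le t+\Gamma/2$. □

**Proposition 1.** *Let $q_j$ be seminorms such that $|\langle f,x\rangle|\le q_j(x)$ for all $f\in\mathcal D_j$, and put*

$$
\Delta=\max_{\|\phi\|_*\le1,\ \|x\|\le1}\ \sum_j|\langle\phi,b_j\rangle|\,q_j(x).
$$

*Then $\lambda(\mathcal M)\le\|A\|+G\Delta$. Here one can take $G=4c\sqrt{\ln 3c}$ if $c\ge1$ and $c(q_j)\le c$ for all $j$, and $G=K_G$ if all $q_j$ are $L_1$-seminorms.*

**Proof:** Take $\lambda>0$ for which (2.1) has no solution, and apply Lemma 2. Fix a factorization $X=SH$ with normalized $H$, and a vector $\phi$ with $\|\phi\|_*\le1$. Put

$$
\beta_j=|\langle\phi,b_j\rangle|,\qquad p(s)=\sum_j\beta_jq_j(Ss).
$$

On the unit cube we have $p\le\Delta[S]$.

By (2.4), the vector $\sum_tg_tz_{jt}$ has the same distribution as $Xg$. Hence

$$
|W_j|\le\Big(\sum_tq_j(z_{jt})^2\Big)^{1/2}\le c\,\mathbb E\,q_j(Xg).
$$

Since $c(p)\le c$ by Lemma 1, we can apply Lemma 4 and get

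$$
\sum_j\beta_j|W_j|\le c\,\mathbb E\,p(Hg)\le G\Delta[S]. \tag{3.1}
$$

If $q_j$ is the $L_1$-seminorm of $\mu_j$, then Item 2 of Lemma 1 and (2.4) give $|W_j|\le\int|H^TS^Tu|\,d\mu_j(u)$. Apply (1.4) to the image of $\sum_j\beta_j\mu_j$ under $S^T$. This gives $\sum_j\beta_j|W_j|\le K_G\Delta[S]$.

In both cases, Item 3 of Lemma 3 yields $\alpha(BW)\le G\Delta\,\alpha(X)$. Now (2.3) implies

$$
\lambda\,\alpha(X)\le\alpha(AX)+\alpha(BW)\le(\|A\|+G\Delta)\,\alpha(X),
$$

and it remains to divide by $\alpha(X)>0$. □

**Theorem 1.** *Let $\mathcal M$ be any product family (1.1). Then $\sigma(\mathcal M)\le\lambda(\mathcal M)\le\Theta\,\sigma(\mathcal M)$, where one can take*

1. *$\Theta=1+8c\sqrt{\ln 3c}$, if $c\ge1$ and $c(\mathcal F_j)\le c$ for all $j$;*
2. *$\Theta=1+2K_G\sqrt d$, if all $\mathcal F_j$ have affine dimension at most $d$;*
3. *$\Theta=1+K_G$, if each $\operatorname{Conv}\mathcal F_j$ is a zonoid and $a_j$ is its center.*

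**Proof:** The left inequality is (2.2). Let $\theta>\sigma(\mathcal M)$. By (1.3), there is a norm with $\|M\|\le\theta$ on $\operatorname{Conv}\mathcal M$. In particular, $\|A\|\le\theta$.

Write $h_j=h_{\mathcal F_j}$. The vectors $f_j$ are chosen independently, so for $\|\phi\|_*\le1$ and $\|x\|\le1$ we have

$$
\sum_j|\langle\phi,b_j\rangle|\,h_j(x)=\max_{M,M'\in\mathcal M}\langle\phi,(M-M')x\rangle\le2\theta . \tag{3.2}
$$

Now apply Proposition 1. For Item 1, take $q_j=h_j$, so that $\Delta\le2\theta$. For Item 2, choose Euclidean seminorms $e_j$ with $e_j\le h_j\le\sqrt d\,e_j$, and take $q_j=\sqrt d\,e_j$. These are $L_1$-seminorms, and $\Delta\le2\sqrt d\,\theta$. For Item 3, take $q_j=h_j/2$, so that $\Delta\le\theta$. Finally, let $\theta\to\sigma(\mathcal M)$. □

None of these factors depends on $n$, on $N$, or on the constant part $A$. They bound the growth rate of the whole family. They do not bound the admissible size of the uncertainty for fixed $A$: for that quantity, quadratic tests can be arbitrarily conservative even with one parameter [23].

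## 4 Limits of quadratic norms

All our lower bounds use the same construction. Let $\mathcal K\subset\mathbb R^d$ be compact, let $h=h_{\mathcal K}$, and let $T_1,\dots,T_J$ be $d\times L$ matrices. Put

$$
p(s)=\sum_{i=1}^Jh(T_is),\qquad \mathcal R=\sum_{i=1}^J\big(T_i^T\mathcal K-T_i^T\mathcal K\big). \tag{4.1}
$$

The set $\mathcal R$ is symmetric, and $p$ is its support function. Let $\mathcal M_p$ consist of all $L\times L$ matrices whose rows belong to $\mathcal R$. It is a product family with $N=2JL$, in which the $b_j$ are coordinate vectors and the uncertainty sets are the linear images $\pm T_i^T\mathcal K$.

**Lemma 5.** *We have $\sigma(\mathcal M_p)=\rho^*(\mathcal M_p)=\max_{|s|_\infty\le1}p(s)$.*

**Proof:** The maximum bounds the $\ell_\infty$ operator norm of every matrix of $\mathcal M_p$. It is attained at a sign vector $s$. Choose $f\in\mathcal R$ with $\langle f,s\rangle=p(s)$. Then $sf^T$ belongs to $\mathcal M_p$ and has the eigenvalue $p(s)$. □

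**Theorem 2.** *Let $\mathcal K$ be a compact set with at least two points, and let $0<\gamma<c(\mathcal K)$. There is a product family $\mathcal M$, whose uncertainty sets are linear images of $\mathcal K$, such that $\max_{M\in\mathcal M}\|M\|>\gamma\,\sigma(\mathcal M)$ for every quadratic norm.*

**Proof:** Choose vectors $y_t$ with

$$
\Big(\sum_th(y_t)^2\Big)^{1/2}>\gamma\,\mathbb E\,h\Big(\sum_tg_ty_t\Big). \tag{4.2}
$$

Replace each $y_t$ by $k$ copies of $y_t/\sqrt k$. This does not change the left side. By the central limit theorem, for large $k$ the new vectors $y_1,\dots,y_L$ satisfy (4.2) with independent random signs $\varepsilon_l$ in place of the Gaussians.

The function $p(s)=\mathbb E\,h(\sum_l\varepsilon_ls_ly_l)$ has the form (4.1), and it takes the same value at all sign vectors. By Lemma 5, $\sigma(\mathcal M_p)=\mathbb E\,h(\sum_l\varepsilon_ly_l)$.

Suppose that $|Mx|_P\le\lambda|x|_P$ for all $M\in\mathcal M_p$ and all $x$. For each $l$ and each sign vector $s$, some matrix of the family maps $e_l$ to $p(e_l)s=h(y_l)s$. Hence $h(y_l)^2|s|_P^2\le\lambda^2P_{ll}$. Averaging over $s$ gives $h(y_l)^2\operatorname{tr}P\le\lambda^2P_{ll}$. Summing over $l$, we obtain $\lambda^2\ge\sum_lh(y_l)^2>\gamma^2\sigma(\mathcal M_p)^2$. □

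Thus, for affine images of a given class of sets, quadratic Lyapunov functions are accurate up to a constant factor if and only if the class has bounded cotype constants.

## 5 Computing the joint spectral radius

### 5.1 A polynomial-time method

Assume that the vectors $b_j$ are rational and that the sets $\mathcal F_j$ are given by finite lists of rational vectors. Let $a_j$ be the barycenter of $\mathcal F_j$. Let $\Theta$ be the smaller of the factors in Items 1 and 2 of Theorem 1, taken with

$$
c=\max\Big\{\sqrt{\pi/2},\ \max_jc(\mathcal F_j)\Big\},\qquad d=\max\Big\{1,\ \max_j\dim\mathcal F_j\Big\}.
$$

If all sets have at most two points, put $\Theta=1+K_G$. The method does not need to know $\Theta$.

**Theorem 3.** *For these data, $\sigma(\mathcal M)$ can be approximated within the factor $(1+\epsilon)\Theta$ in time polynomial in the input length and $1/\epsilon$.*

**Proof:** The only difficulty is that the solutions of (2.1) may be badly conditioned. We remove it by a small perturbation. It suffices to reach the factor $(1+\epsilon)^4\Theta$ when $1/\epsilon\ge10$ is an integer. Below, "poly" denotes a polynomial in the input length and $1/\epsilon$.

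We use a theorem of Breuillard [5, Theorem 5 and the remark after it]. Every finite family $\mathcal S$ of $n\times n$ matrices has a product $\Pi$ of length

$$
k\le k_0=2n^3\lceil\log_{1+\epsilon}(2^8n^5)\rceil\quad\text{with}\quad\rho(\Pi)^{1/k}\ge\sigma(\mathcal S)/(1+\epsilon). \tag{5.1}
$$

Let $D\le2^{\rm poly}$ be a common denominator of the entries of all matrices of $\mathcal M$. An integer matrix that is not nilpotent has spectral radius at least one. So (5.1) shows that $\sigma=\sigma(\mathcal M)$ is either zero or at least $1/D$. Put $\delta=1/(10nD)$.

*Perturbation.* For each pair $(i,l)$, add to the data the column $e_i$ with the uncertainty set $\{\pm\eta e_l\}$, where $0<\eta\le1$. Denote the new family by $\mathcal M_\eta$. Theorem 1 applies to it with the same $\Theta$, and $\mathcal M\subset\operatorname{Conv}\mathcal M_\eta$. Let $R\in[1,2^{\rm poly}]$ bound the spectral norms of all matrices in $\operatorname{Conv}\mathcal M_1$.

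A product $\Pi$ of length $k$ from $\mathcal M_\eta$ lies within distance $kn\eta R^{k-1}$ of a product from $\mathcal M$. By Elsner's inequality [24], each eigenvalue of a matrix $\Pi$ lies within $(|\Pi|+|\Pi'|)^{1-1/n}|\Pi-\Pi'|^{1/n}$ of the spectrum of $\Pi'$, where $|\cdot|$ is the spectral norm. Therefore

$$
\rho(\Pi)\le\sigma^k+2R^k(kn\eta)^{1/n}.
$$

Choose a rational $\eta\ge2^{-\rm poly}$ with $2R^{k_0}(k_0n\eta)^{1/n}\le\epsilon\delta^{k_0}$. Then (5.1) gives

$$
\sigma\le\sigma(\mathcal M_\eta)\le(1+\epsilon)^2\max\{\sigma,\delta\}. \tag{5.2}
$$

*Conditioning.* Let $(P,Q,\tau)$ solve (2.1) for $\mathcal M_\eta$ with $\lambda\le10nR$, and scale it so that $\operatorname{tr}P=1$. Taking $w=0$, we get $\sum_jQ_j\prec\lambda^2P$. Since each $\mathcal D_j$ contains a nonzero vector, all $Q_j$ and $\tau_j$ are bounded by $2^{\rm poly}$.

Taking $x=0$, we get $\tau_{(i,l)}>P_{ii}$. Hence the added matrices $Q_{(i,l)}$ sum to at least $\eta^2I$, and so $\lambda^2P\succeq\eta^2I$.

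Let $N'$ be the number of indices $j$ for $\mathcal M_\eta$, let $r$ be the largest length of a vector in the sets $\mathcal D_j$, and put $\zeta=\epsilon\eta^2/(N'(r^2+1))$. Make the replacements

$$
\lambda\to(1+\epsilon)\lambda,\qquad\tau_j\to\tau_j+\zeta,\qquad Q_j\to Q_j+\zeta(r^2+1)I.
$$

All inequalities of (2.1), including $P\succ0$ and $\tau_j>0$, now hold with a margin $2^{-\rm poly}$. Thus the solution set for $(1+\epsilon)\lambda$ contains a ball of radius $2^{-\rm poly}$ within distance $2^{\rm poly}$ of the origin. The ellipsoid method [10] finds a solution in polynomial time.

*Search.* Run this method for all values $\delta(1+\epsilon)^i\le10nR$, $i\ge0$, and let $v$ be the first value for which it finds a solution. Such a value exists, because $\lambda(\mathcal M_\eta)\le\Theta R$ and $\Theta\le4.6n$. By Theorem 1 and (5.2),

$$
\sigma\le v\le(1+\epsilon)^2\max\{\lambda(\mathcal M_\eta),\delta\}\le(1+\epsilon)^4\,\Theta\max\{\sigma,\delta\}.
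$$

It follows that $v<1/D$ exactly when $\sigma=0$. In that case return $0$, and otherwise return $v$. □

### 5.2 Hardness for every uncertainty set

**Theorem 4.** *Let $\mathcal K$ be a finite set of at least two rational vectors, and let $1\le\gamma<c(\mathcal K)$. For rational product families whose uncertainty sets are linear images of $\mathcal K$, it is NP-hard to distinguish the case $\rho^*(\mathcal M)\ge1$ from the case $\sigma(\mathcal M)<1/\gamma$.*

We start from the following consequence of the PCP theorem and the parallel repetition theorem [21]. For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the next problem is NP-hard. The input is a bipartite graph on $\mathcal U\cup\mathcal V$, regular on the side $\mathcal U$, with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\ell$, with values in $\Sigma$ on $\mathcal U$ and in $\Sigma'$ on $\mathcal V$, *satisfies* $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. One has to distinguish two cases:

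- YES: some labeling satisfies all edges;
- NO: every labeling satisfies at most a fraction $\zeta$ of the edges.

We first encode such an instance by a linear subspace. Fix an integer $k$, and put $\Omega=\mathcal U^k$ and $\Lambda=\Sigma^k$. Consider arrays $x=(x_\omega)_{\omega\in\Omega}$ with $x_\omega\in\mathbb R^\Lambda$. For a position $i$ and an edge $e=(\omega_i,v)$, let $\pi_e^i$ be the map on $\Lambda$ that applies $\pi_e$ to the $i$th letter. Define the vector $z^{\omega,i,e}$ by

$$
z^{\omega,i,e}(b)=\sum_{a:\ \pi_e^i(a)=b}x_\omega(a).
$$

Let $\mathcal H$ be the subspace of arrays for which $z^{\omega,i,e}$ depends only on $i$, $v$ and $(\omega_l)_{l\ne i}$. For fixed $k$, it is given by polynomially many linear equations.

**Lemma 6.** *In the YES case, $\mathcal H$ contains an array in which every $x_\omega$ is a coordinate vector. In the NO case, for all $x\in\mathcal H$ and $R,\beta>0$, a uniformly random $\omega$ satisfies*

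$$
\Pr\big[\,|x_\omega|\le R,\ |x_\omega|_\infty\ge\beta\,\big]\le\frac{4R^2\zeta}{\beta^2}+\frac1k\Big(\frac{4|\Sigma|R}{\beta}\Big)^4. \tag{5.3}
$$

**Proof:** In the YES case, let $x_\omega$ be the coordinate vector indexed by $(\ell(\omega_1),\dots,\ell(\omega_k))$.

In the NO case, call $\omega$ *heavy* if the event in (5.3) holds. For heavy $\omega$, the sets

$$
I_\omega=\Big\{a:\ |x_\omega(a)|\ge\frac\beta{4|\Sigma|}\Big\},\qquad J_\omega=\Big\{a:\ |x_\omega(a)|\ge\frac\beta2\Big\}
$$

have at most $(4|\Sigma|R/\beta)^2$ and $4R^2/\beta^2$ elements, respectively. Call a position $i$ *good* for $\omega$ if no two elements of $I_\omega$ differ in position $i$ alone. At most $|I_\omega|^2$ positions are not good. So, for uniformly random $i$, the probability that $\omega$ is heavy and $i$ is not good is at most the second term of (5.3).

Let $\omega$ be heavy and $i$ good. A fiber of $\pi_e^i$ has at most $|\Sigma|$ elements, and at most one of them lies in $I_\omega$. Hence the sum of $x_\omega$ over a nonempty fiber differs by at most $\beta/4$ from its term of largest modulus. This has two consequences: $|z^{\omega,i,e}|_\infty\ge3\beta/4$, and each $b$ with $|z^{\omega,i,e}(b)|\ge3\beta/4$ has a preimage in $J_\omega$.

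Now fix $i$ and $(\omega_l)_{l\ne i}$. Then $\omega$ is determined by $u=\omega_i$, and $z^{\omega,i,e}$ is determined by $v$. Label $v$ by the $i$th letter of an index $b$ that maximizes $|z^{\omega,i,e}(b)|$. If $\omega$ is heavy, label $u$ by the $i$th letter of a random element of $J_\omega$; otherwise label it arbitrarily.

If $\omega$ is heavy and $i$ is good, every edge at $u$ is satisfied with probability at least $\beta^2/(4R^2)$. By regularity, the fraction of such vertices $u$ is at most $4R^2\zeta/\beta^2$. Averaging over $i$ and $(\omega_l)_{l\ne i}$ completes the proof. □

**Proof of Theorem 4:** Let $h=h_{\mathcal K}$. Choose rational vectors $y_t$ that satisfy (4.2) and have $h(y_t)>0$. Let $\xi$ be the random vector that takes each of the values $\pm y_t/h(y_t)$ with probability $h(y_t)^2/(2\sum_lh(y_l)^2)$. All these values and probabilities are rational, and $h(\xi)=1$.

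The centered Gaussian vector $\Xi$ with the same covariance as $\xi$ is distributed as $\sum_tg_ty_t/(\sum_th(y_t)^2)^{1/2}$. Hence

$$
\kappa:=\mathbb E\,h(\Xi)<1/\gamma .
$$

For a vector $x$ of any finite dimension, put

$$
\psi(x)=\mathbb E\,h\Big(\sum_ax(a)\,\xi_a\Big),
$$

where the $\xi_a$ are independent copies of $\xi$. Then $\psi=1$ on coordinate vectors. Computing second moments, we also see that $\psi(x)\le C|x|$, where $C$ does not depend on the dimension of $x$.

Choose $\epsilon>0$ with $\kappa+3\epsilon<1/\gamma$, and put $R=C/\epsilon$. There is $\beta>0$, independent of the dimension, such that

$$
|x|\le R,\quad|x|_\infty<\beta\quad\Longrightarrow\quad\psi(x)\le\kappa|x|+\epsilon . \tag{5.4}
$$

Indeed, along any sequence with $|x|_\infty\to0$ and $|x|\to t\le R$, the sums $\sum_ax(a)\xi_a$ converge in distribution to $t\,\Xi$ by Lindeberg's theorem. Their second moments are bounded, so $\psi(x)\to t\kappa$.

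Next choose $\zeta$, which determines $\Sigma$, and then $k$, so that the right side of (5.3) is at most $\epsilon/(CR)$. All these parameters are constants.

Given an instance of the labeling problem, introduce variables $s_{\omega,y}\in[-1,1]$ for $\omega\in\Omega$ and $y\in\{\pm1\}^\Lambda$. Put

$$
\hat s_\omega(a)=2^{-|\Lambda|}\sum_yy_a\,s_{\omega,y}.
$$

By Bessel's inequality, $|\hat s_\omega|\le1$. Let $x=x(s)$ be the orthogonal projection of $\hat s$ onto $\mathcal H$. Then $\mathbb E_\omega|x_\omega|^2\le1$. The function

$$
p(s)=\mathbb E_\omega\,\psi(x_\omega(s))
$$

has the form (4.1), with polynomially many rational matrices $T_i$ that are computable in polynomial time. We output the family $\mathcal M_p$.

In the YES case, Lemma 6 gives an array of coordinate vectors $e_{a(\omega)}$ in $\mathcal H$. For $s_{\omega,y}=y_{a(\omega)}$, both $\hat s$ and $x(s)$ equal this array. Hence $p(s)=1$.

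In the NO case, take any $s$ in the cube and split $\Omega$ into three parts.

- The indices with $|x_\omega|>R$ contribute at most $C\,\mathbb E_\omega|x_\omega|^2/R\le\epsilon$ to $p(s)$.
- The heavy indices contribute at most $\epsilon$, by (5.3).
- The remaining indices contribute at most $\kappa+\epsilon$, by (5.4).

Thus $p(s)\le\kappa+3\epsilon<1/\gamma$. It remains to apply Lemma 5. □

Theorems 3 and 4, together with Lemma 1, prove the Main Theorem. They also give the following statements.

**Corollary 1.** *Assume that P ≠ NP, and let $\mathfrak K$ be any class of finite rational sets. Consider rational product families whose uncertainty sets are affine images of members of $\mathfrak K$, given by lists. Their JSR has a polynomial-time constant-factor approximation if and only if $\sup_{\mathcal K\in\mathfrak K}c(\mathcal K)<\infty$.*

**Corollary 2.** *Let $m\ge2$ be even. For rational square matrices with independent rows and at most $m$ choices per row, the JSR can be approximated in polynomial time within the factor $1+4\sqrt m$. Approximation within any factor less than $\frac12\sqrt{m/\ln m}$ is NP-hard.*

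**Proof:** The upper bound follows from Theorem 3 with $d\le m-1$. For the lower bound, apply Theorem 4 to $\mathcal K=\{\pm e_1,\dots,\pm e_{m/2}\}$ and use Item 4 of Lemma 1.

To obtain independent rows, write the matrices (1.1) as $BF$, where $B$ has all the columns $b_j$ and $F$ has the rows $f_j^T$. The family of matrices $FB$ has the same JSR, and its rows range independently over the sets $B^T\mathcal F_j$. □

For two-point sets, Lemma 5 expresses the $\ell_\infty\to\ell_1$ norm of a matrix as a JSR. So, under the Unique Games Conjecture, [20] places the best achievable factor in this case between $K_G$ and $1+K_G$.

Theorem 4 also shows that the maximal spectral radius $\rho^*$ is hard to approximate; we do not claim a matching algorithm for $\rho^*$. For the minimal and lower spectral radii, no approximation is possible unless P = NP. Already for $n=1$, $b_j=1$ and $\mathcal F_j=\{\pm t_j\}$, deciding whether they vanish is the Partition problem.

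## 6 Application examples

### 6.1 Interval matrices

Let $A$ be an arbitrary real matrix and $R$ a nonnegative matrix. Consider the family

$$
\mathcal M=\{A+E:\ |E_{il}|\le R_{il}\ \text{ for all } i,l\}.
$$

It is the convex hull of the product family with constant part $A$, columns $b_{(i,l)}=e_i$ and sets $\mathcal D_{(i,l)}=\{\pm R_{il}e_l\}$. Theorem 3 applies with $\Theta=1+K_G$. The relaxation is in fact more accurate here.

**Proposition 2.** *For every interval matrix, $\lambda(\mathcal M)\le(1+\sqrt{K_G})\,\sigma(\mathcal M)$. In particular, if $\sigma(\mathcal M)<1/2.34$, then $\mathcal M$ has a common quadratic Lyapunov function.*

**Proof:** Take a norm with $\|M\|\le\theta$ on $\mathcal M$. Then $\|A\|\le\theta$, and $\|E\|\le\theta$ for all admissible $E$. Let $r(X)$ be the vector of lengths of the rows of $X$, and put

$$
\nu(X)=\max_{\|\phi\|_*\le1}\ \sum_{i,l}|\phi_i|\,R_{il}\,r_l(X).
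$$

This is a seminorm, and it does not increase under right multiplication by a contraction. Applying (1.4) to a factorization $X=SH$, we get $\nu(X)\le K_G\theta\,\alpha(X)$ for every $X$.

Now suppose that (2.1) has no solution for some $\lambda>\theta$, and take $X,W$ from Lemma 2. By (2.4), $|W_{(i,l)}|\le R_{il}r_l(X)$. Hence $\alpha(BW)\le\nu(X)$ and $r(BW)\le R\,r(X)$.

For $\|\phi\|_*\le1$, the nonnegative vector with coordinates $\sum_i|\phi_i|R_{il}$ equals $E^T\phi$ for an admissible $E$. Its dual norm is therefore at most $\theta$, which gives $\nu(BW)\le\theta\,\nu(X)$. Applying $\alpha$ and $\nu$ to (2.3), we obtain

$$
\lambda\,\alpha(X)\le\theta\,\alpha(X)+\nu(X),\qquad\lambda\,\nu(X)\le K_G\theta^2\alpha(X)+\theta\,\nu(X).
$$

It follows that $(\lambda-\theta)^2\le K_G\theta^2$. It remains to use (1.3). □

### 6.2 Difference equations with coefficients of both signs

Consider the equation

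$$
x_k=\sum_{i=1}^mq_{k,i}\,x_{k-i},
$$

where the coefficient vector $q_k$ is chosen at each step from a compact set $\mathcal Q\subset\mathbb R^m$. The largest growth rate of its solutions is the JSR of the family $\mathcal M$ of companion matrices. For nonnegative $\mathcal Q$ it was found in [17]. In the general case only one row is uncertain, and the shape of $\mathcal Q$ does not affect the guarantee.

**Proposition 3.** *For every compact set $\mathcal Q$ and every order $m$, we have $\sigma(\mathcal M)\le\lambda(\mathcal M)\le3\,\sigma(\mathcal M)$.*

**Proof:** Take a norm with $\|M\|\le\theta$ on $\mathcal M$. In place of $\alpha$ use

$$
\alpha_1(X)=\inf\Big\{\sum_l\|u_l\|\,|v_l|:\ X=\sum_lu_lv_l^T\Big\},
$$

which also satisfies Items 1 and 2 of Lemma 3.

In Lemma 2, the matrix $W$ has one row and $B=e_1$. By (2.4), the matrix with columns $z_{1t}$ equals $XU'$ for a contraction $U'$. Hence, for any decomposition of $X$ as above, Minkowski's inequality gives $|W|\le\sum_lh_{\mathcal Q}(u_l)|v_l|$.

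By (3.2), $\|e_1\|\,h_{\mathcal Q}(u)\le2\theta\|u\|$. Therefore $\alpha_1(BW)\le2\theta\,\alpha_1(X)$, and (2.3) implies $\lambda\le3\theta$. □

A system of coupled difference equations has one uncertain row per equation. If the coefficient sets are zonoids, for example boxes or ellipsoids, Theorem 1 gives the largest growth rate within the factor $1+K_G$, for any number of equations of any order.
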